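# A short proof that the joint oracle rule is optimal for marginal false discovery rate control under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Cai, Maris and Li showed that, for dependent test statistics with a known distribution, thresholding the posterior null probabilities minimizes the marginal false non-discovery rate subject to a bound on the marginal false discovery rate. This paper derives their theorem from a one-line inequality, applied once to the rejections and once to the acceptances. With randomization at ties, the proof covers every joint distribution. Their asymptotic theorem on the marginal plug-in procedure is shown to be false as stated. Corrected versions are proved for $m$ normal statistics with a fixed alternative distribution and non-null proportion $p\to0$. Optimality holds if the covariance eigenvalues are bounded away from zero and the estimated statistics are consistent in mean. Validity holds under short-range dependence if the estimation error decays polynomially and $\log(1/p)=o(\sqrt{\log m})$.

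**Keywords and phrases:** Dependent tests, Local false discovery rate, Oracle rule, Plug-in procedure.

## 1. INTRODUCTION

The false discovery rate of Benjamini and Hochberg [1] limits the errors among rejected hypotheses. Genovese and Wasserman [4] proposed measuring efficiency by the errors among accepted ones. The marginal versions of these criteria are ratios of expectations: mFDR is the expected number of false rejections divided by the expected number of rejections, and mFNR is the corresponding ratio for acceptances. Sun and Cai [11] studied the minimization of mFNR subject to mFDR $\le\alpha$ for independent statistics. Xie, Cai, Maris and Li [13, Theorems 3 and 4] proved that, under arbitrary dependence of the statistics, thresholding the joint posterior null probabilities is optimal among all rules. This is the result for which [13] is cited in later work [6, 7, 9], and we take it as the main theorem.

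The proof in [13] solves a weighted classification problem, invokes an identity for the densities of the oracle statistic, and differentiates both error rates. He, Sarkar and Zhao [5] gave a direct argument. They assume that a threshold rule attains the level exactly, combine two inequalities to compare true discoveries, and convert the result into a comparison of mFNR. They prove monotonicity of mFDR separately, by total positivity. Proofs for the related objective of maximizing true discoveries appear in [3, 6, 7]. Nie and Wu [9] treat independent statistics with ties, using separate lemmas on the two error curves.

Here all the comparisons come from one inequality. A threshold rule has no larger mFDR than any rule that rejects at least as often on average. By symmetry, it has no larger mFNR than any rule that rejects at most as often. Dominance, monotonicity and optimality follow at once, and the equality case gives uniqueness. No classification problem, density, derivative or intermediate power criterion is needed.

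Several ingredients are borrowed. The pointwise bound is that of Neyman and Pearson [8], and the resulting expression is the conditional value-at-risk formula of Rockafellar and Uryasev [10]. The posterior form of the error rates goes back to [2]. Matching expected numbers of rejections is from [13], and indexing threshold rules by that number is as in [9]. The nearest antecedent of our inequality is the last step of [5, Theorem 2.2], which normalizes by the expected number of missed signals. Normalizing by the numbers of rejections and acceptances makes the two error rates symmetric, which removes the other steps.

Section 2 states the main theorem. Section 3 turns to the asymptotic results of [13]. Their Theorem 6 has a one-line proof. Their Theorem 7 cannot be proved as stated, so we give a counterexample and prove its conclusions under stronger hypotheses. The proof of the main theorem does not use Section 3.

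## 2. JOINT ORACLE RULE FOR DEPENDENT TEST STATISTICS

Let $\theta_i=0$ if the $i$th of $m$ null hypotheses is true, and $\theta_i=1$ otherwise. The joint distribution of $\theta$ and the data $X$ is known and arbitrary. In [13] the $\theta_i$ are independent Bernoulli variables, but this is not needed. A rule is a vector $\delta$ of rejection probabilities $\delta_i(X)\in[0,1]$.

For a random vector $Y$, write $\langle Y\rangle=m^{-1}\sum_iE(Y_i)$. Operations on vectors are coordinatewise. Put
$$p=\langle\theta\rangle,\qquad T_i=\mathrm{pr}(\theta_i=0\mid X),\qquad \Lambda_i=T_i/(1-T_i).$$
With the convention $0/0=0$, conditioning on $X$ gives
$$
\begin{aligned}
\mathrm{mFDR}(\delta)&=\frac{\langle\delta(1-\theta)\rangle}{\langle\delta\rangle}=\frac{\langle\delta T\rangle}{\langle\delta\rangle},\\
\mathrm{mFNR}(\delta)&=\frac{\langle(1-\delta)\theta\rangle}{\langle1-\delta\rangle}=\frac{\langle(1-\delta)(1-T)\rangle}{\langle1-\delta\rangle}.
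\end{aligned}\tag{1}
$$

Call $\delta$ a *threshold rule with cutoff $t$* if, almost surely, $\delta_i=1$ when $T_i<t$ and $\delta_i=0$ when $T_i>t$. Let $G(t)=\langle I(T\le t)\rangle$. For $r\in[0,1]$, let $t_r=\min\{t\in[0,1]:G(t)\ge r\}$ and
$$\delta^r_i=I(T_i<t_r)+\gamma_rI(T_i=t_r),\tag{2}$$
where $\gamma_r\in[0,1]$ is chosen so that $\langle\delta^r\rangle=r$. These rules increase with $r$.

**Theorem 1.** *Let $0<\alpha<1$.*

(a) *For any rule $\delta$, with $r=\langle\delta\rangle$,*
$$\mathrm{mFDR}(\delta^r)\le\mathrm{mFDR}(\delta),\qquad \mathrm{mFNR}(\delta^r)\le\mathrm{mFNR}(\delta).$$

(b) *There is a largest $r^*$ with $\mathrm{mFDR}(\delta^{r^*})\le\alpha$. The rule $\delta_{\rm OR}=\delta^{r^*}$ minimizes mFNR among all rules with mFDR at most $\alpha$. Its mFDR equals $\alpha$ if $G(\alpha)>0$ and $\alpha<1-p$.*

(c) *If $G$ has no atoms, then $\delta^r_i=I(\Lambda_i<\lambda_r)$ almost surely, where $\lambda_r=t_r/(1-t_r)\in[0,\infty]$, and the minimizer in* (b) *is almost surely unique. If $G$ is also strictly increasing near $t_{r^*}$, the optimal $\lambda$ is unique.*

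This contains Theorems 3 and 4 of [13]. The conditions in (c) are implicit there, since the proofs use densities and strict monotonicity, and they cannot be removed. If $G$ is flat around the cutoff, several values of $\lambda$ define the same rule.

Atoms require the ties to be split. Take $m=1$, let $X$ be uniform on $(0,3)$, and let $T_1$ equal $0.1$, $0.5$ and $0.9$ on the three unit intervals. Rejecting when $X<3/2$ gives $(\mathrm{mFDR},\mathrm{mFNR})=(7/30,7/30)$. The rules $I(\Lambda_1<\lambda)$ give only $(0,0.5)$, $(0.1,0.3)$, $(0.3,0.1)$ and $(0.5,0)$, none of which dominates it.

Theorem 5 of [13] is also immediate from (1). Its running-average rule satisfies $\sum_i\delta_iT_i\le\alpha\sum_i\delta_i$ for every sample, so its mFDR is at most $\alpha$.

## 3. THE MARGINAL PROCEDURE FOR MULTIVARIATE NORMAL DATA

### 3.1 Marginal oracle statistics

Fix $\alpha\in(0,1)$ and let $m\to\infty$. The assumptions of [13] are as follows. In (B) we make explicit our reading that the means are independent and that $F^1$ does not vary with $m$.

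(A) $p=p^{(m)}\to0$.

(B) The pairs $(\theta_i,\mu_i)$ are independent, with $\theta_i\sim\mathrm{Bernoulli}(p)$ and $0<p<1$. If $\theta_i=0$, then $\mu_i=0$. If $\theta_i=1$, then $\mu_i$ has a fixed distribution $F^1$ other than the point mass at zero. Given these pairs, $X\sim N(\mu,\Sigma)$ with $\Sigma_{ii}=1$.

(C) $\lambda_{\min}(\Sigma)\ge\kappa>0$ for all large $m$.

(D) For some $\tau\in(0,1)$, $\Sigma_{ij}=0$ whenever $|i-j|\ge m^\tau$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $f$ be the density of $X_i$. Under (B), the marginal oracle statistic $U_i=\mathrm{pr}(\theta_i=0\mid X_i)$ is
$$U_i=\frac{(1-p)\varphi(X_i)}{f(X_i)}=\frac{1-p}{1-p+pL(X_i)},\qquad L(x)=\int e^{ux-u^2/2}\,dF^1(u).\tag{3}$$
Theorem 6 of [13] asserts that $T_i-U_i\to0$ in probability. This follows from (A) alone, uniformly in $i$, because
$$E|T_i-U_i|\le E(1-T_i)+E(1-U_i)=2p.$$
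The bound reflects only that both statistics are usually near one. It says little about the rare coordinates that are rejected.

Call a rule *separable* if each $\delta_i$ depends only on $X_i$. For such rules (1) holds with $U$ in place of $T$, so the proof of Theorem 1 applies within this class. The function $L$ is strictly convex and unbounded. Hence $U_i$ has no atoms and $\mathrm{pr}(U_i<\alpha)>0$. When $\alpha<1-p$, the optimal separable rule is therefore $\delta_{{\rm MG},i}=I(U_i<t)$ for some $t\in(\alpha,1)$, and its mFDR equals $\alpha$.

Under (B) and (D), each $X_i$ is independent of $X_j$ for all but at most $3m^\tau$ indices $j$. Thus every complex-valued $\psi$ with $|\psi|\le1$ satisfies
$$E\Big|m^{-1}\sum_i\psi(X_i)-E\psi(X_1)\Big|^2\le3m^{\tau-1}.\tag{4}$$

### 3.2 Estimation of the marginal statistics

Given estimators $\hat p\in[0,1]$ and $\hat f_0,\hat f\ge0$ computed from $X$, put
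$$\hat U_i=\min\{1,(1-\hat p)\hat f_0(X_i)/\hat f(X_i)\},\qquad \Delta=\langle|\hat U-U|\rangle,$$
with $\hat U_i=1$ if $\hat f(X_i)=0$. Our hypotheses will concern $\Delta$, which can be bounded through the uniform error
$$\rho=|\hat p-p|+\sup|\hat f_0-\varphi|+\sup|\hat f-f|.$$

To see this, write $A=(1-p)\varphi$ and $\hat A=(1-\hat p)\hat f_0$, and evaluate all functions at $X_i$. If $\hat U_i<1$, then $(\hat U_i-U_i)f=(f-\hat f)\hat U_i+\hat A-A$. If $\hat U_i=1$, then $0\le(\hat U_i-U_i)f\le f-\hat f+\hat A-A$. In both cases $|\hat U_i-U_i|\le\rho/f(X_i)$. Splitting according to whether $f(X_i)>a^{-2}$ gives
$$\Delta\le a^2E(\rho)+2/a+\mathrm{pr}(|X_1|>a)\qquad(a>0).\tag{5}$$
So $E(\rho)\to0$ implies $\Delta\to0$. If $F^1$ has a finite mean, a polynomial rate for $E(\rho)$ gives one for $\Delta$.

Consider the kernel estimator $\hat f(x)=(mh)^{-1}\sum_j\varphi\{(x-X_j)/h\}$. Its bias is uniformly $O(h^2)$, because $|f''|\le\sup|\varphi''|$. Let $\hat\chi$ and $\chi$ be the empirical and true characteristic functions. Fourier inversion gives
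$$\sup|\hat f-E\hat f|\le\int|\hat\chi(\xi)-\chi(\xi)|e^{-h^2\xi^2/2}\,d\xi.$$
Under (B) and (D), Minkowski's inequality and (4) then yield
$$E\sup|\hat f-f|^2=O(h^4+m^{\tau-1}h^{-2}).\tag{6}$$

### 3.3 Validity and optimality of the plug-in procedure

Order the $\hat U_i$ increasingly, breaking ties by index. The plug-in rule $\hat\delta$ rejects the first $k$ hypotheses, where
$$k=\max\{0\le j\le m:S_j\le0\},\qquad S_j=\sum_{i\le j}(\hat U_{(i)}-\alpha).\tag{7}$$
Theorem 7 of [13] assumes (A)–(C), consistency of $\hat p$, and pointwise mean square consistency of $\hat f_0$ and $\hat f$. It asserts that $\hat\delta$ asymptotically controls mFDR and minimizes mFNR. The first assertion fails even for independent data and a kernel estimator of the kind proposed there.

**Theorem 2.** *In model* (B), *let $\Sigma$ be the identity, let $F^1$ be the point mass at $1$, and suppose that $\log(1/p)\ge2\sqrt{\log m}$ for large $m$, as when $p=m^{-1/2}$. Take $\hat p=p$, $\hat f_0=\varphi$, and the kernel estimator above with $h=m^{-\beta}$, where $0<\beta<1/2$. Then* (A)–(D) *hold, and both $E\sup|\hat f-f|^2$ and $\Delta$ tend to zero at polynomial rates, but $\mathrm{mFDR}(\hat\delta)\to1$.*

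The second assertion also needs more than pointwise consistency, which does not constrain $\hat f$ at the observations. Start from the true $p$, $\varphi$ and $f$. Alter $f$ only at the observations, so that $\hat U_i=\alpha$ if $U_i>1/2$ and $\hat U_i=1$ otherwise. At every fixed $x$, $\hat f(x)=f(x)$ almost surely. Yet $\hat\delta_i=I(U_i>1/2)$, which has mFNR at least $1/2$.

Requiring $\Delta\to0$ restores the second assertion, even as a statement about ratios.

**Theorem 3.** *Under* (A)–(C), *if $\Delta\to0$, then $\mathrm{mFNR}(\hat\delta)$ and $\mathrm{mFNR}(\delta_{\rm OR})$ are both $p\{1+o(1)\}$. In particular, their ratio tends to one.*

For validity, the estimation error must be compared with the rejection rate, which itself vanishes under (A).

**Theorem 4.** *Assume* (B), (D) *and one of the following conditions:*

(i) (A) *holds, $\log(1/p)=o(\sqrt{\log m})$, and $\Delta=O(m^{-c})$ for some $c>0$;*

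(ii) *$p\in(0,1-\alpha)$ is fixed and $\Delta\to0$.*

*Then $\mathrm{mFDR}(\hat\delta)\to\alpha$. In case* (ii), *also $\mathrm{mFNR}(\hat\delta)\to\mathrm{mFNR}(\delta_{\rm MG})$.*

Thus (A)–(D) and the rates in (i) give both conclusions of Theorem 7 of [13]. By Theorem 2, $o(\sqrt{\log m})$ cannot be replaced by $O(\sqrt{\log m})$. Case (ii) is the analogue, for short-range dependent normal data, of the plug-in result of [11].

## 4. DISCUSSION

The optimality of the joint oracle rests only on (1). Each error rate is an average of posterior probabilities, and the two are interchanged by exchanging rejection with acceptance and null with non-null. Dependence affects the computation of the $T_i$ but plays no part in the proof.

The optimality in Theorem 3 is weak, since the rule that never rejects also has mFNR equal to $p$. It is therefore consistent with the power gains from joint statistics reported in [6, 7] for fixed $p$. The rate in Theorem 4(i) is a real restriction, as verifying it through (5) requires a polynomially accurate $\hat p$. Theorems 3 and 4 make no claim about signals that grow with $m$.

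## APPENDIX A. PROOFS

Theorem 1 rests on the following comparison.

**Lemma 1.** *Let $\delta^*$ be a threshold rule with cutoff $t$, and let $\delta$ be any rule.*

(i) *If $\langle\delta\rangle\ge\langle\delta^*\rangle$, then $\mathrm{mFDR}(\delta)\ge\mathrm{mFDR}(\delta^*)$.*

(ii) *If $\langle\delta\rangle\le\langle\delta^*\rangle$, then $\mathrm{mFNR}(\delta)\ge\mathrm{mFNR}(\delta^*)$. If moreover $\langle\delta^*\rangle<1$ and the two mFNRs are equal, then $\delta$ is a threshold rule with cutoff $t$.*

*Proof of Lemma 1.* Part (i) is trivial if $\langle\delta^*\rangle=0$. Otherwise, since $\delta_i(t-T_i)\le(t-T_i)_+$,
$$t-\mathrm{mFDR}(\delta)=\frac{\langle\delta(t-T)\rangle}{\langle\delta\rangle}\le\frac{\langle(t-T)_+\rangle}{\langle\delta\rangle}\le\frac{\langle(t-T)_+\rangle}{\langle\delta^*\rangle}=t-\mathrm{mFDR}(\delta^*).$$
The first inequality is an equality exactly when $\delta$ is a threshold rule with cutoff $t$. Replacing $(\delta,\delta^*,T,t)$ by $(1-\delta,1-\delta^*,1-T,1-t)$ turns mFDR into mFNR in (1), and gives (ii). □

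*Proof of Theorem 1.* (a) Apply both parts of Lemma 1 with $\delta^*=\delta^r$.

(b) The rule $\delta^r$ has mFDR at most $\alpha$ exactly when $H(r)=\langle\delta^r(T-\alpha)\rangle\le0$. We have $H(0)=0$, and $|H(r)-H(r')|\le|r-r'|$ because the rules (2) increase with $r$. So $r^*$ exists. If $\mathrm{mFDR}(\delta)\le\alpha$, then (a) gives $\langle\delta\rangle\le r^*$, and Lemma 1(ii) gives $\mathrm{mFNR}(\delta)\ge\mathrm{mFNR}(\delta_{\rm OR})$.

For the exact level, note that $H\{G(\alpha)\}\le0$ and $H(1)=1-p-\alpha$. The stated conditions thus give $0<r^*<1$, and $H(r^*)=0$ by continuity.

(c) Without atoms, ties have probability zero and $T_i<1$ almost surely. This gives the form of $\delta^r$. If $r^*<1$, uniqueness of the rule is the equality case of Lemma 1(ii). If $r^*=1$, the minimum mFNR is zero, which forces every $\delta_i=1$ almost surely. Finally, if $G$ is strictly increasing near $t_{r^*}$, any other cutoff changes $\langle\delta\rangle$ and so defines a different rule. □

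This completes the proof of the main theorem. The remaining proofs concern Section 3.

*Proof of Theorem 2.* Assumption (D) holds for every $\tau\in(0,1)$. Taking $\tau<1-2\beta$ in (6), and then using (5), gives the polynomial rates.

The term $j=i$ of the kernel sum shows that $\hat f(X_i)\ge\varphi(0)/(mh)$. Hence $\hat U_i\le m^{1-\beta}e^{-X_i^2/2}$. The events $X_i\ge\sqrt{(2-\beta)\log m}$ are independent, and each has probability at least $m^{-1+\beta/2+o(1)}$. With probability tending to one, at least one occurs, and then $\hat U_{(1)}\le m^{-\beta/2}\le\alpha$. Therefore $E(k)\ge1-o(1)$.

Fix $\eta\in(0,1)$. By independence $T=U$, so (3) gives $1-T_i\le2pe^{X_i}$ for large $m$. Consequently
$$\mathrm{pr}(1-T_1>\eta)\le1-\Phi\{\log(1/p)+\log(\eta/2)-1\}\le m^{-2+o(1)}.$$
By (1),
$$1-\mathrm{mFDR}(\hat\delta)=\frac{\langle\hat\delta(1-T)\rangle}{\langle\hat\delta\rangle}\le\eta+\frac{m\,\mathrm{pr}(1-T_1>\eta)}{E(k)}=\eta+o(1).$$
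Since $\eta$ is arbitrary, the result follows. □

*Proof of Theorem 3.* The constraints defining the two rules give
$$(1-\alpha)\langle\delta_{\rm OR}\rangle\le\langle1-T\rangle=p,\qquad(1-\alpha)\langle\hat\delta\rangle\le\langle1-\hat U\rangle\le p+\Delta.$$
Since $\mathrm{mFNR}(\delta)=(p-\langle\delta\theta\rangle)/(1-\langle\delta\rangle)$, it suffices to show that $\langle\delta\rangle\to0$ implies $\langle\delta\theta\rangle=o(p)$.

We use a standard second moment argument for contiguity (see [12, Chapter 6] for this notion). With the other means fixed, the likelihood ratio of $\mu_i=u$ to $\mu_i=0$ has second moment $\exp\{u^2(\Sigma^{-1})_{ii}\}\le e^{u^2/\kappa}$ under $\mu_i=0$. The other means are independent of $(\theta_i,\mu_i)$, so the Cauchy–Schwarz inequality gives
$$E(\delta_i\mid\theta_i=1,\mu_i=u)\le e^{u^2/(2\kappa)}E(\delta_i\mid\theta_i=0)^{1/2}.$$
Use this bound for $|u|\le M$ and the bound $1$ elsewhere. Averaging over $u$ and $i$ and applying Jensen's inequality, we obtain
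$$\frac{\langle\delta\theta\rangle}{p}\le\int_{|u|>M}dF^1(u)+e^{M^2/(2\kappa)}\Big(\frac{\langle\delta\rangle}{1-p}\Big)^{1/2}.$$
Let $m\to\infty$ and then $M\to\infty$. □

For Theorem 4 we compare $\hat\delta$ with $\delta_{\rm MG}$ directly, without proving convergence of a data-driven cutoff.

**Lemma 2.** *Assume* (B), (D) *and $\alpha<1-p$. Let $t$ be the cutoff of $\delta_{\rm MG}$, and put*
$$s=E(\alpha-U_1)_+>0,\qquad\varepsilon=\sqrt\Delta+\mathrm{pr}(|U_1-t|\le\sqrt\Delta)+m^{(\tau-1)/2}.$$
*Then $\langle|\hat\delta-\delta_{\rm MG}|\rangle\le6\varepsilon/s$.*

*Proof of Lemma 2.* Let $\tilde\delta_i=I(\hat U_i<t)$ and $n=\sum_i\tilde\delta_i$. If $\tilde\delta_i\ne\delta_{{\rm MG},i}$, then $|U_i-t|\le|\hat U_i-U_i|$. By Markov's inequality,
$$q:=\langle|\tilde\delta-\delta_{\rm MG}|\rangle\le\sqrt\Delta+\mathrm{pr}(|U_1-t|\le\sqrt\Delta)\le\varepsilon.$$
The rules $\hat\delta$ and $\tilde\delta$ reject initial segments of the same ordering, so they differ in $|k-n|$ coordinates.

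Put $W=m^{-1}\sum_i(\alpha-\hat U_i)_+\le1$. The sequence $S_j$ in (7) is convex. It attains its minimum $-mW$ at $j_0=\#\{i:\hat U_i\le\alpha\}$, and $j_0\le\min(k,n)$. If $n<k$, convexity on $[j_0,k]$ and $S_k\le0$ give $S_n\le-W(k-n)$. If $n>k$, then $S_{k+1}>0$, so the average increment on $[j_0,k+1]$ is at least $W$. Every later increment is then at least $W$, so $S_n\ge W(n-k-1)$. In all cases,
$$W|k-n|\le|S_n|+1.\tag{8}$$

Apply (4) to $(\alpha-U_i)_+$, which has mean $s$, and to $\delta_{{\rm MG},i}(U_i-\alpha)$, which has mean zero. Since $S_n=\sum_i\tilde\delta_i(\hat U_i-\alpha)$ and $\Delta\le\sqrt\Delta$, we get
$$E|W-s|\le\Delta+2m^{(\tau-1)/2}\le2\varepsilon,\qquad E|S_n|/m\le\Delta+q+2m^{(\tau-1)/2}\le2\varepsilon.$$
By (8), $s|k-n|/m\le|W-s|+(|S_n|+1)/m$, and the right side has mean at most $5\varepsilon$. Adding $q\le\varepsilon/s$ to the resulting bound on $E|k-n|/m$ proves the lemma. □

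*Proof of Theorem 4.* Put $d=\langle|\hat\delta-\delta_{\rm MG}|\rangle$. Since $\langle\delta_{\rm MG}(1-\theta-\alpha)\rangle=0$ and $\langle\delta_{\rm MG}\rangle\ge s$,
$$|\mathrm{mFDR}(\hat\delta)-\alpha|\le d/(s-d)\qquad\text{whenever }d<s.$$
By Lemma 2, it suffices to show that $\varepsilon=o(s^2)$.

In case (ii), $s$, $t$ and the atomless distribution of $U_1$ do not depend on $m$. Hence $\varepsilon\to0$ and $d\to0$. The numerators of the two mFNRs differ by at most $d$, as do the denominators, and $\langle1-\delta_{\rm MG}\rangle$ is a positive constant. This proves both assertions.

In case (i), we show that $s=m^{-o(1)}$ while $\varepsilon$ decays polynomially. By symmetry, suppose that $F^1$ gives positive mass to $(0,\infty)$. Then $L(x)\ge c_1e^{c_2x}$ for $x\ge0$, with $c_1,c_2>0$. By (3), there is a constant $C$ such that, for large $m$, $X_1\ge C\log(1/p)$ implies $U_1\le\alpha/2$. Therefore
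$$s\ge\tfrac12\alpha(1-p)[1-\Phi\{C\log(1/p)\}]=\exp\{-O(\log^2(1/p))\}=m^{-o(1)}.$$

It remains to bound the probability of $B=\{|U_1-t|\le\sqrt\Delta\}$. Take $m$ so large that $\sqrt\Delta\le\alpha/2$. By (3), $B=\{L(X_1)\in J\}$ for an interval $J$ that contains $\ell=(1-p)(1/t-1)/p$ and has length
$$|J|\le8\sqrt\Delta/(\alpha^2p)\le m^{-c/2+o(1)}.$$
Let $Z$ be standard normal. We have
$$(1-p)\,\mathrm{pr}\{L(Z)>\ell\}\le\langle\delta_{\rm MG}\rangle\le p/(1-\alpha)\to0.$$
Since $L$ is continuous and unbounded, $\ell\to\infty$. Thus $J\subset[2,\infty)$ for large $m$.

Convexity and $L(0)\le1$ give $xL'(x)\ge1$ wherever $L(x)\ge2$. Each value of $L$ has at most two preimages, so the density of $L(Z)$ on $[2,\infty)$ is at most $2\sup_x|x|\varphi(x)<1$. Finally, $U_1\ge\alpha/2$ on $B$, whence
$$\tfrac12\alpha\,\mathrm{pr}(B)\le E\{U_1I(B)\}=(1-p)\,\mathrm{pr}\{L(Z)\in J\}\le|J|.$$
All three terms of $\varepsilon$ therefore decay polynomially, and $\varepsilon=o(s^2)$. □
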